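# A DIRECT PROOF OF ROCKAFELLAR'S OPTIMALITY CONDITIONS FOR CONVEX CONTROL PROBLEMS WITH CONIC STATE CONSTRAINTS AND JUMPS

Claude

*Autonomous unpublished manuscript*

Rockafellar characterized the optimal arcs of bounded variation in autonomous convex problems of Bolza whose primal and dual state constraints are cones. He assumed a strictly feasible arc and a relative interior condition on the endpoints. Under the same hypotheses we give a short proof of this characterization, and of his theorem that admitting jumps does not lower the infimum. The adjoint arc is obtained from the minimax theorem, Gronwall's inequality and Helly's theorem.

## INTRODUCTION

When the states in a convex control problem are confined to a cone, the prices supporting an optimal path may jump. When the prices are confined to a cone, the states may jump as well. Rockafellar [1] gave necessary and sufficient conditions for optimality that allow both kinds of jump, together with general endpoint costs.

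The proof in [1] is a reduction to the duality theory for problems of Lagrange in [2]. From there it takes the conjugacy of the primal and dual value functions, attainment in the dual, a comparison of the value functions with and without jumps, and weak* lower semicontinuity. Pennanen and Perkkiö [3] later developed the duality for time-dependent problems, with optimality conditions for continuous adjoint arcs. They compute conjugates of integral functionals by way of the Hamiltonian, and then, much as in [2], control a perturbation function by solving a family of differential equations. Hermosilla and Wolenski [4] study the value functions of problems with jumps and the evolution of their subgradients.

Here we prove both theorems of [1] without using this theory. We need no conjugates of integral functionals, measurable selection theorems, Hamiltonian or differential equations, and no value function for arcs with jumps. Instead, we let the controller mix finitely many points of the epigraph of the Lagrangian with one strictly feasible arc. These mixtures form a compact set, so the minimax theorem yields an absolutely continuous approximate adjoint arc. Strict feasibility bounds its variation independently of the number of points. In the limit, everything required of the adjoint arc follows from the fact that a pointwise limit of nondecreasing functions is nondecreasing.

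Two steps are taken over from [1] and are proved again below: the finite-dimensional treatment of the endpoint cost, and the use of the product rule to read off the optimality conditions. The other ingredients also have precedents. Duality through relaxed controls appears in [5], and with a minimax argument in [6]. Gronwall estimates are traditional in continuous linear programming [7]. Measure-valued multipliers are obtained by approximation in [8] and, for linear problems, in [9]. The contribution here is to combine these into a short and complete proof.

Fix $T=[t_0,t_1]$ with $t_0<t_1$, and lower semicontinuous convex functions $l,L:R^n\times R^n\to R\cup\{+\infty\}$. Integrals are over $T$ unless limits are shown. The cost of an arc $q$ is

$$I(q)=l(q(t_0),q(t_1))+\int L(q,\dot q)\,dt. \tag{1.1}$$

The dual Lagrangian is

$$M(z,w)=\sup_{x,y}\{w\cdot x+z\cdot y-L(x,y)\}. \tag{1.2}$$

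The implicit constraints on endpoints, states and prices are given by $D=\operatorname{dom}l$ and

$$Q=\operatorname{cl}\{x\mid \exists y,\ L(x,y)<\infty\},\qquad P=\operatorname{cl}\{z\mid \exists w,\ M(z,w)<\infty\}. \tag{1.3}$$

We write $\mathcal A$ for the space of absolutely continuous functions $T\to R^n$.

## STATEMENT OF THE MAIN RESULTS

The hypotheses are those of [1].

**ASSUMPTION 1.** *The sets $Q$ and $P$ are cones with nonempty interior, and $D\subset Q\times Q$.*

**ASSUMPTION 2.** *Some $\bar q\in\mathcal A$ has $\bar q(t)\in\operatorname{int}Q$ for every $t\in T$ and $\int L(\bar q,\dot{\bar q})\,dt<\infty$.*

**ASSUMPTION 3.** *The relative interiors $\operatorname{ri}D$ and $\operatorname{ri}C$ have a common point, where*

$$C=\Big\{(q(t_0),q(t_1))\ \Big|\ q\in\mathcal A,\ \int L(q,\dot q)\,dt<\infty\Big\}.$$

Let $\mathcal B$ be the space of functions $q:T\to R^n$ of bounded variation. We put $q(t_0-)=q(t_0)$ and $q(t_1+)=q(t_1)$, and identify functions having the same one-sided limits everywhere. The measure $dq$ gives $[a,b]\subset T$ the mass $q(b+)-q(a-)$. Its Lebesgue decomposition is written

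$$dq=\dot q\,dt+d^sq.$$

An element of $\mathcal B$ is absolutely continuous when $d^sq=0$, and the same convention applies to scalar functions. Weak* convergence $q^k\to q$ means that $q^k(t_0)\to q(t_0)$ and $\int r\cdot dq^k\to\int r\cdot dq$ for every continuous $r$.

**DEFINITION.** *Let $K$ be a closed convex cone with polar $K^\circ=\{v\mid v\cdot x\le0\ \ \forall x\in K\}$. An arc $q\in\mathcal B$ is $K$-singularly monotone if $d^sq([a,b])\in K^\circ$ whenever $t_0\le a\le b\le t_1$.*

The extended cost is

$$\bar I(q)=\begin{cases}I(q)&\text{if $q$ is $P$-singularly monotone and }(q(t_0),q(t_1))\in Q\times Q,\\ +\infty&\text{otherwise.}\end{cases} \tag{2.1}$$

Since $D\subset Q\times Q$, the endpoint condition here is automatic when $I(q)<\infty$. In particular $\bar I=I$ on $\mathcal A$.

**THEOREM 1.** *Under Assumptions 1–3,*

$$\inf_{\mathcal B}\bar I=\inf_{\mathcal A}I. \tag{2.2}$$

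*Every weak\* limit in $\mathcal B$ of a minimizing sequence for $I$ on $\mathcal A$ minimizes $\bar I$. In particular, so does every minimizer of $I$ on $\mathcal A$.*

**THEOREM 2.** *Under Assumptions 1–3, an arc $q\in\mathcal B$ minimizes $\bar I$ if and only if, for some $p\in\mathcal B$,*

(a) $(p(t_0),-p(t_1))\in\partial l(q(t_0),q(t_1))$;

(b) $(\dot p(t),p(t))\in\partial L(q(t),\dot q(t))$ *for almost every $t$;*

(c) $q(t\pm)\in Q$ *and* $p(t\pm)\in P$ *for every $t\in T$;*

(d) *$q$ is $P$-singularly monotone and $p$ is $Q$-singularly monotone;*

(e) *$q\cdot p$ is absolutely continuous.*

The proof never uses the assumption that $P$ has interior points. It also shows that a single $p$, with no jump at $t_0$ or $t_1$, serves for all minimizers.

## PROOFS

Besides elementary convexity and measure theory, we use three classical results.

*Fenchel's theorem* [10, Theorem 31.1]. If $l$ and $f$ are proper convex functions on $R^m$ and $\operatorname{ri}\operatorname{dom}l$ meets $\operatorname{ri}\operatorname{dom}f$, then $\inf(l+f)=\max_\pi\{-l^*(\pi)-f^*(-\pi)\}$, where $*$ denotes the convex conjugate.

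*The minimax theorem* [11]. Let $\Theta$ be a nonempty compact convex set in a Hausdorff locally convex space, and $\Pi$ a nonempty convex set. If $\Phi:\Theta\times\Pi\to R$ is affine in each variable and continuous in the first, then $\inf_\Pi\max_\Theta\Phi=\sup_\Theta\inf_\Pi\Phi$.

*Helly's theorem* [12, Chapter VIII]. A sequence of functions on $T$ that is uniformly bounded, with uniformly bounded variation, has a subsequence converging at every point, and also weak*, to a function of bounded variation.

Assumptions 1–3 are in force throughout. They make $l$ and $L$ proper. Hence $l^*$ and $M$ are proper too, and (1.2) remains true with $L$ and $M$ exchanged. All four functions have affine minorants. Therefore $L(q,\dot q)$ and $M(p,\dot p)$ have integrable minorants for $q,p\in\mathcal B$, and neither $\bar I$ nor the dual cost

$$J(p)=l^*(p(t_0),-p(t_1))+\int M(p,\dot p)\,dt$$

takes the value $-\infty$. Put $\alpha=\inf_{\mathcal A}I$. Assumption 3 gives $\alpha<\infty$.

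If $\bar I(q)<\infty$, then $q(t)\in Q$ almost everywhere and at both endpoints, so

$$q(t\pm)\in Q\quad\text{for every }t\in T. \tag{3.1}$$

Call $p\in\mathcal B$ *dual feasible* if it is $Q$-singularly monotone, $p(t\pm)\in P$ for every $t\in T$, and $J(p)<\infty$.

**LEMMA 1.** *If $\bar I(q)<\infty$ and $p$ is dual feasible, then $\bar I(q)+J(p)\ge0$. Equality holds if and only if (a), (b) and (e) hold.*

*Proof.* Write $p_+(t)=p(t+)$ and $q_-(t)=q(t-)$. The product rule $d(q\cdot p)=p_+\cdot dq+q_-\cdot dp$ gives

$$d(q\cdot p)=(p\cdot\dot q+q\cdot\dot p)\,dt+\sigma,\qquad \sigma=p_+\cdot d^sq+q_-\cdot d^sp.$$

For $z\in P$, the measure $z\cdot d^sq$ is nonpositive on closed intervals, hence on all Borel sets. Letting $z$ run through a countable dense subset of $P$, we see that the density of $d^sq$ with respect to $|d^sq|$ lies in $P^\circ$ at $|d^sq|$-almost every point. Thus $p_+\cdot d^sq\le0$. In the same way, (3.1) gives $q_-\cdot d^sp\le0$. So $\sigma$ is a nonpositive singular measure. Integrating the product rule over $T$, we obtain

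$$\begin{aligned}\bar I(q)+J(p)={}&\big[\,l(q(t_0),q(t_1))+l^*(p(t_0),-p(t_1))-p(t_0)\cdot q(t_0)+p(t_1)\cdot q(t_1)\,\big]\\&+\int\big[\,L(q,\dot q)+M(p,\dot p)-q\cdot\dot p-p\cdot\dot q\,\big]\,dt+\big[-\sigma(T)\big].\end{aligned}$$

The first two brackets are nonnegative by the definition of the conjugate, and the third because $\sigma\le0$. The three terms vanish exactly when (a), (b) and (e), respectively, hold. ∎

Now fix a sequence $(x_i,y_i,c_i)$, $i\ge1$, that is dense in $\operatorname{epi}L=\{(x,y,c)\mid L(x,y)\le c\}$. The points $x_i$ are dense in $Q$. For $p\in\mathcal B$ put

$$g_i(p)=x_i\cdot\dot p+y_i\cdot p-c_i,\qquad\text{so that}\qquad M(p,\dot p)=\sup_{i\ge1}g_i(p)\ \text{ a.e.} \tag{3.2}$$

**LEMMA 2.** *Let $p^k\in\mathcal A$ and $h^k\in L^1(T)$ satisfy $h^k\ge g_i(p^k)$ a.e. for $1\le i\le k$. Suppose that $|p^k(t_0)|+\int|\dot p^k|\,dt$ and $\int h^k dt$ are bounded above. Then a subsequence of $p^k$ converges pointwise and weak\* to a $Q$-singularly monotone $p\in\mathcal B$, and*

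$$\int M(p,\dot p)\,dt\le\limsup_k\int h^k\,dt.$$

*The same holds with $L,M,Q$ replaced by $M,L,P$, the $g_i$ being formed from a dense sequence in $\operatorname{epi}M$.*

*Proof.* The inequality $h^k\ge g_1(p^k)$ bounds the negative parts of the $h^k$ in $L^1$, so the $h^k$ themselves are bounded in $L^1$. Put $m^k(t)=\int_{t_0}^th^k\,ds$. By Helly's theorem, a subsequence of $(p^k,m^k)$ converges pointwise and weak* to a pair $(p,m)$ of bounded variation. For each $i$, the function

$$t\mapsto m(t)-x_i\cdot p(t)-\int_{t_0}^t(y_i\cdot p-c_i)\,ds$$

is nondecreasing. Indeed, the corresponding function for $(p^k,m^k)$ is nondecreasing when $k\ge i$, and the integrals converge by bounded convergence. The absolutely continuous and singular parts of its measure are therefore both nonnegative:

$$\dot m\ge g_i(p)\ \text{ a.e.},\qquad d^sm\ge x_i\cdot d^sp. \tag{3.3}$$

For any closed interval $S\subset T$, the second inequality and the density of the $x_i$ give $x\cdot d^sp(S)\le d^sm(S)$ for all $x\in Q$. As $Q$ is a closed cone, this forces $d^sp(S)\in Q^\circ$ and $d^sm(S)\ge0$. Thus $p$ is $Q$-singularly monotone. By (3.2) and the first inequality in (3.3),

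$$\int M(p,\dot p)\,dt\le\int\dot m\,dt=m(t_1)-d^sm(T)\le m(t_1)\le\limsup_k\int h^k\,dt.$$

We have used only (1.2) and the fact that $Q$ is a cone, so the last assertion follows by symmetry. ∎

The following existence theorem is the main step.

**THEOREM 3.** *Under Assumptions 1–3, if $\alpha>-\infty$, there is a dual feasible $p$ with $J(p)\le-\alpha$ and with no jump at $t_0$ or $t_1$.*

*Proof.* **Step 1: the endpoint prices.** The function

$$f(a,b)=\inf\Big\{\int L(q,\dot q)\,dt\ \Big|\ q\in\mathcal A,\ q(t_0)=a,\ q(t_1)=b\Big\}$$

is convex, with effective domain $C$. At a point of $\operatorname{ri}D\cap\operatorname{ri}C$ we have $f\ge\alpha-l>-\infty$. A convex function that is finite at a relative interior point of its domain is proper [10, Theorem 7.2], so $f$ is proper, and $\alpha=\inf(l+f)$. Fenchel's theorem provides $p_0,p_1\in R^n$ for which $\gamma=f^*(-p_0,p_1)$ is finite and

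$$l^*(p_0,-p_1)+\gamma=-\alpha. \tag{3.4}$$

By the definition of $\gamma$,

$$p_1\cdot q(t_1)-p_0\cdot q(t_0)-\int L(q,\dot q)\,dt\le\gamma\quad\text{for all }q\in\mathcal A. \tag{3.5}$$

**Step 2: approximate adjoint arcs.** Adjoin to our dense sequence the time-dependent point

$$(x_0,y_0,c_0)=(\bar q,\ \dot{\bar q},\ L(\bar q,\dot{\bar q})),$$

where $\bar q$ comes from Assumption 2, and define $g_0$ as in (3.2). Here $x_0$ is bounded, and $y_0$ and $c_0$ are integrable.

Fix $k\ge1$. Let $\Theta$ be the weak* compact convex set of all $\theta\in L^\infty(T;R^{k+1})$ with $\theta_i\ge0$ and $\sum_{i=0}^k\theta_i=1$ a.e. Let $\Pi$ be the set of $p\in\mathcal A$ with $p(t_0)=p_0$ and $p(t_1)=p_1$. The function

$$\Phi(\theta,p)=\int\sum_{i=0}^k\theta_i\,g_i(p)\,dt$$

is affine in each variable. It is weak* continuous in $\theta$, because each $g_i(p)$ is integrable.

We claim that $\inf_{p\in\Pi}\Phi(\theta,p)\le\gamma$ for every $\theta\in\Theta$. Put $(x,y,c)=\sum_i\theta_i\,(x_i,y_i,c_i)$. Then $L(x,y)\le c$ a.e. by convexity, and

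$$\Phi(\theta,p)=\int(x\cdot\dot p+y\cdot p-c)\,dt.$$

The infimum over $\Pi$ is $-\infty$ unless $\int(x\cdot\dot r+y\cdot r)\,dt=0$ for every $r\in\mathcal A$ vanishing at both endpoints. In that case, integration by parts shows that the bounded function $x(t)-\int_{t_0}^ty\,ds$ is orthogonal to all integrable functions of mean zero, and so is a.e. constant. Thus $(x,y)=(q,\dot q)$ a.e. for some $q\in\mathcal A$, and (3.5) gives

$$\Phi(\theta,p)=p_1\cdot q(t_1)-p_0\cdot q(t_0)-\int c\,dt\le\gamma.$$

This proves the claim.

For fixed $p$, the maximum of $\Phi$ over $\Theta$ equals $\int\max_{0\le i\le k}g_i(p)\,dt$: at each time, put all the weight on the first maximizing index. By the minimax theorem, there is therefore $p^k\in\Pi$ with

$$\int h^k\,dt\le\gamma+\frac1k,\qquad\text{where}\quad h^k=\max_{0\le i\le k}g_i(p^k). \tag{3.6}$$

**Step 3: a bound on the variation.** The functions $e^k=h^k-g_0(p^k)$ are nonnegative. They are bounded in $L^1$, by (3.6) and because

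$$\int g_0(p^k)\,dt=p_1\cdot\bar q(t_1)-p_0\cdot\bar q(t_0)-\int c_0\,dt$$

does not depend on $k$.

Since $\bar q(T)$ is a compact subset of $\operatorname{int}Q$, there is $\varepsilon>0$ such that the compact set of points within distance $2\varepsilon$ of $\bar q(T)$ lies in $Q$. Choose $N$ so that the balls of radius $\varepsilon$ about $x_1,\dots,x_N$ cover this set. For $t\in T$ and $w\ne0$, one of these centers is within $\varepsilon$ of $\bar q(t)+2\varepsilon w/|w|$. Hence

$$\max_{1\le i\le N}\ (x_i-\bar q(t))\cdot w\ge\varepsilon|w|\quad\text{for all }t\in T,\ w\in R^n.$$

Introduce the integrable function $\beta=\max_{1\le i\le N}(|y_i-y_0|+|c_i-c_0|)$. For $k\ge N$ we have, almost everywhere,

$$e^k\ge\max_{1\le i\le N}\big(g_i(p^k)-g_0(p^k)\big)\ge\varepsilon|\dot p^k|-\beta\,(1+|p^k|).$$

The function $u(t)=1+|p_0|+\int_{t_0}^t|\dot p^k|\,ds$ dominates $1+|p^k(t)|$, so $\varepsilon\dot u\le e^k+\beta u$. Gronwall's inequality yields

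$$\int|\dot p^k|\,dt\le u(t_1)\le\big(1+|p_0|+\|e^k\|_1/\varepsilon\big)\exp\big(\|\beta\|_1/\varepsilon\big),$$

and the right side is bounded in $k$.

**Step 4: the limit.** Lemma 2 now gives a $Q$-singularly monotone $p\in\mathcal B$ with endpoints $p_0,p_1$ and $\int M(p,\dot p)\,dt\le\gamma$. By (3.4), $J(p)\le-\alpha$. Finiteness of the integral implies that $p(t)\in P$ a.e. So $p(t+)\in P$ for $t<t_1$, and $p(t-)\in P$ for $t>t_0$.

It remains to bring the endpoint values into $P$. Redefine them to be $p(t_0+)$ and $p(t_1-)$. This removes the atoms of $d^sp$ at the endpoints, and preserves both $Q$-singular monotonicity and the integral of $M$. It adds the two removed jumps, each lying in $Q^\circ$, to the two arguments of $l^*(p_0,-p_1)$. Because $\operatorname{dom}l\subset Q\times Q$, this cannot increase $l^*$. The modified arc is thus dual feasible and still has $J(p)\le-\alpha$. ∎

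**Proof of Theorem 1.** Since $\bar I=I$ on $\mathcal A$, we have $\inf_{\mathcal B}\bar I\le\alpha$, which settles (2.2) if $\alpha=-\infty$. Otherwise take $p$ from Theorem 3. Lemma 1 gives $\bar I(q)\ge-J(p)\ge\alpha$ for every $q\in\mathcal B$, and (2.2) follows.

Now let $q^k\in\mathcal A$ satisfy $I(q^k)\to\alpha$ and $q^k\to q$ weak*. We may suppose that $I(q^k)$ is bounded above. Both endpoints of $q^k$ converge to those of $q$, and $\int|\dot q^k|\,dt$ is bounded by the uniform boundedness principle. The endpoint costs are bounded below, so the integrals of $h^k=L(q^k,\dot q^k)$ are bounded above.

By (3.2) with $L$ and $M$ exchanged, the second form of Lemma 2 applies to $q^k$ and $h^k$. The limit it provides is $q$, since weak* limits are unique. Hence $q$ is $P$-singularly monotone and, by the lower semicontinuity of $l$,

$$I(q)\le\liminf_k l(q^k(t_0),q^k(t_1))+\limsup_k\int h^k\,dt\le\lim_k I(q^k)=\alpha.$$

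Thus $\bar I(q)\le\alpha$, and $q$ minimizes $\bar I$ by (2.2). The last assertion is the case of a constant sequence. ∎

**Proof of Theorem 2.** Suppose that $q$ minimizes $\bar I$. Then $-\infty<\bar I(q)\le\alpha<\infty$, so Theorem 3 provides a dual feasible $p$, chosen independently of $q$, with $\bar I(q)+J(p)\le0$. By Lemma 1, equality holds and (a), (b) and (e) are satisfied. Conditions (c) and (d) follow from (2.1), (3.1) and the dual feasibility of $p$.

Conversely, suppose that $q$ and $p$ satisfy (a)–(e). By (a), the endpoint terms in $I(q)$ and $J(p)$ are finite. By (b),

$$L(q,\dot q)+M(p,\dot p)=q\cdot\dot p+p\cdot\dot q\quad\text{a.e.}$$

The right side is integrable and each term on the left has an integrable minorant, so both terms are integrable. Together with (c) and (d), this shows that $\bar I(q)<\infty$ and that $p$ is dual feasible. Lemma 1 now gives $\bar I(q)=-J(p)\le\bar I(q')$ for every $q'\in\mathcal B$. ∎
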